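\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{array}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ev}{\mathcal E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Yr}{\mathcal Y}
\newcommand{\Yp}{\mathcal Y_-}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\inwords}{\noindent\emph{Interpretation.}\ }

\begin{document}

\title{A Data-Processing Proof of the Evidence Theorem\\
for GNSS Timing Attacks in Synchronous Islanding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Provan and Zhu measure the visibility of a GNSS timing attack on an islanded generator by its evidence: the Kullback--Leibler divergence of the attacked record from the normal one. Their main theorem assumes a linear Gaussian model with a steady-state prior, a preplanned attack and any causal measurable controller. It makes four assertions. The evidence is a positive definite quadratic form free of the controller; it is the least cost of an innocent explanation; it lies between bounds given by statistics and by explanations; and it adds over the channels. We give a simpler, self-contained proof of the whole theorem by starting from the bounds. Noise determines the record, and the record determines any statistic, so each bound is one use of the data-processing inequality. A single substitution makes the bounds equal, which gives the quadratic form and the cheapest explanation together. The proof uses no chain rule for divergences, no matrix inversion lemma and no quoted theorem on Kalman filtering.
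\end{abstract}

\section{Introduction}

In synchronous islanding, a controller aligns a disconnected generator with the grid by comparing two phasor measurement units (PMUs). Both are timed by satellite navigation (GNSS) signals, and an attacker who biases their clocks can misalign the generator while the readings stay in agreement. Provan and Zhu~\cite{pz} study the choice of monitors against this threat as a game. Its payoff, the \emph{evidence}, is the Kullback--Leibler (KL) divergence of the attacked record from the normal record.

Their analysis of both players rests on one result~\cite[Thm.~1]{pz}, which identifies the evidence of a preplanned attack, in their linear Gaussian model, with the least cost of attributing the attack to ordinary disturbances. They prove it by two separate computations. The divergence is evaluated by filtering, conditioning and a change of variables, and the least cost by solving a least-squares problem. The Woodbury identity then shows that the answers agree, and upper and lower bounds are deduced afterwards. We ask whether the divergence and the cost can be compared directly, before either is computed.

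\emph{Approach.} We place the record in the middle of the chain
\[
\text{noise}\ \longrightarrow\ \text{record}\ \longrightarrow\ \text{scalar statistic}.
\]
Divergence cannot increase along an arrow. Under nonlinear feedback the record need not be Gaussian, but at both ends of the chain the attack is a shift of a Gaussian vector. The two ends therefore give explicit upper and lower bounds, and it remains to exhibit one case in which they coincide.

\emph{Key insight.} An explanation is a coupling. If the normal system is run with its noise translated by an explanation and its misfit, it produces the attacked record exactly, sample by sample, and the controller issues the same commands. The cost of the explanation is the divergence of that translation.

\emph{Contributions.}
\begin{enumerate}
\item \emph{One argument for the theorem} (Theorem~\ref{thm:evidence}). Under the hypotheses of~\cite{pz}, restated as Assumptions~\ref{as:lin}--\ref{as:ss}, the two bounds imply both the quadratic form and the explanation cost. Additivity follows by restricting the same argument to each channel.
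\item \emph{No imported filtering theory} (Lemma~\ref{lem:past}). The facts needed about the data before the attack are read directly from the Riccati equation. No lemma of~\cite{pz} is used.
\end{enumerate}

\emph{Related work.} The model and the theorem are those of~\cite{pz}. We also retain its subtraction of the commands, its two controllability determinants and its division of the record into four parts. The closest earlier result is due to Weerakkody, Sinopoli, Kar and Datta~\cite[Thms.~10 and~15]{wskd}, who express the divergence of a preplanned additive attack, under any measurable feedback, through the bias of the Kalman innovations. Bai, Pasqualetti and Gupta~\cite{bpg} also pass to the innovations.

Our tools are classical. Bounding a divergence by the energy of a Gaussian shift through data processing, and then finding a shift that attains the bound, is the pattern of Lehec's entropy formula~\cite[Prop.~1 and Thm.~2]{lehec}, which builds on F\"ollmer~\cite{follmer}. Zamir~\cite{zamir} used data processing to simplify the proof of the Fisher information inequality, and Rao~\cite{rao} collects statistical proofs of matrix theorems. The substitution~\eqref{eq:pair} is the usual primal--dual pair of regularized least squares, and the induction in Lemma~\ref{lem:past} is Kalman's orthogonality argument~\cite{kalman,am} with a constant gain. Our contribution is the proof of the theorem of~\cite{pz} that these ideas yield together.

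\subsection{Notation and conventions}

We write $\Sigma\succeq0$ and $\Sigma\succ0$ for symmetric positive semidefinite and positive definite matrices, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\N(\mu,\Sigma)$ for a Gaussian law. For random vectors $X$ and $X'$, $\KL(X\Vert X')\in[0,\infty]$ is the KL divergence of the law of $X$ from that of $X'$. Two elementary properties suffice~\cite{kl}.
\begin{enumerate}
\item[(F1)] \emph{Data processing.} For every Borel map $f$,
\[
\KL\big(f(X)\,\Vert\, f(X')\big)\le\KL(X\Vert X').
\]
Indeed, when the right side is finite, the likelihood ratio after $f$ is a conditional expectation of the one before $f$, and $t\log t$ is convex.
\item[(F2)] \emph{Gaussian shift.} If $X\sim\N(0,\Sigma)$ with $\Sigma\succ0$, and $U$ is independent of $X$ (or absent), then
\[
\KL\big((U,X+\mu)\,\Vert\,(U,X)\big)=\tfrac12\|\mu\|^2_{\Sigma^{-1}}.
\]
Indeed, the log-likelihood ratio at $(u,x)$ is $\mu^\top\Sigma^{-1}x-\frac12\|\mu\|^2_{\Sigma^{-1}}$, and $X+\mu$ has mean $\mu$.
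\end{enumerate}

\section{The Model Behind the Theorem}\label{sec:model}

We restate the model of~\cite{pz}. Fix integers $L\ge0$ and $N\ge1$. Frames have length $T_s>0$; frames $-L,\dots,-1$ form the \emph{past}, and frames $0,\dots,N-1$ the \emph{window}.

\subsection{The grid and the island}

The index $i=r$ denotes the utility grid and $i=g$ the island. The state $x_{i,k}=(\theta_{i,k},\nu_{i,k})^\top$ consists of a phase and a frequency deviation. With a scalar command $u_k$ and scalar disturbances $w_k,d_k$,
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{r,k+1}&=A_rx_{r,k}+b_rw_k,\\
x_{g,k+1}&=A_gx_{g,k}+b_g(u_k+d_k),
\end{aligned}
\end{equation}
where, for $T_g>0$, $\rho=e^{-T_s/T_g}$ and $\beta=T_g(1-\rho)$,
\[
\begin{aligned}
A_r&=\begin{pmatrix}1&2\pi T_s\\0&1\end{pmatrix},& b_r&=\begin{pmatrix}0\\1\end{pmatrix},\\
A_g&=\begin{pmatrix}1&2\pi\beta\\0&\rho\end{pmatrix},& b_g&=\begin{pmatrix}2\pi(T_s-\beta)\\1-\rho\end{pmatrix}.
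\end{aligned}
\]

\subsection{The clocks and the monitors}

An attack is a deterministic vector $\tau=(\tau_r,\tau_g)\in\R^{2N}$ of clock biases, where $\tau_i=(\tau_{i,1},\dots,\tau_{i,N})$ and $\tau_{i,k}=0$ for $k\le0$. At nominal frequency $f_0>0$, PMU $i$ reports in every frame
\begin{equation}\label{eq:pmu}
y_{i,k}=x_{i,k}-f_0\begin{pmatrix}2\pi\tau_{i,k}\\(\tau_{i,k+1}-\tau_{i,k})/T_s\end{pmatrix}+\begin{pmatrix}v_{i,k}\\v'_{i,k}\end{pmatrix}.
\end{equation}
The defender may install any of three monitors: a holdover check $o_i$ on each side, read in the window only, and a trusted reference $\theta^{\mathrm{ref}}$, read in every frame. They give
\begin{equation}\label{eq:mon}
o_{i,k}=\tau_{i,k}+\delta_ikT_s+n_{i,k},\qquad \theta^{\mathrm{ref}}_k=\theta_{r,k}+e_k.
\end{equation}
Here $\delta_i$ is a random oscillator offset, and $v,v',n,e$ are measurement noises. A \emph{design} specifies the installed monitors and the variances of their $\delta_i$ and $e_k$.

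\subsection{The record and the hypotheses}

Let $Y_k$ list the readings of frame $k$, utility side first, and let $\varepsilon_k$ list their measurement noises. Put $\Yp=(Y_{-L},\dots,Y_{-1})$ and $Y=(Y_0,\dots,Y_{N-1})\in\R^m$. The \emph{record} under the attack $\tau$ is $\Yr^\tau=(\Yp,Y)$, and the \emph{evidence} is
\[
\Ev(\tau)=\KL(\Yr^\tau\Vert\Yr^0).
\]

\begin{assumption}[Linear model]\label{as:lin}
Equations~\eqref{eq:plant}--\eqref{eq:mon} are exact. The controller is \emph{admissible}: each $u_k$ is a fixed Borel function of $Y_{-L},\dots,Y_k$.
\end{assumption}

\begin{assumption}[Gaussian noise]\label{as:gauss}
All disturbances, measurement noises and offsets are centered Gaussian variables, with positive variances that are constant in $k$. These variables and the two initial states $x_{i,-L}$ are mutually independent, and are unaffected by the attack and the controller.
\end{assumption}

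Stack the two sides as $x_k=(x_{r,k},x_{g,k})\in\R^4$. In the past, the attack is absent from~\eqref{eq:pmu}, and the model reads
\[
x_{k+1}=Ax_k+Bu_k+\xi_k,\qquad Y_k=Cx_k+\varepsilon_k\quad(k<0).
\]
Here $A=\diag(A_r,A_g)$, $B=(0,b_g)\in\R^4$ and $\xi_k=(b_rw_k,b_gd_k)$, and $C$ selects the measured coordinates. Let $Q\succeq0$ and $V\succ0$ be the covariances of $\xi_k$ and $\varepsilon_k$ for these frames.

\begin{assumption}[Steady-state prior]\label{as:ss}
The initial state has law $\N(\bar x,\Pi)$, where $\bar x\in\R^4$ and $\Pi=\diag(P_r,P_g)\succeq0$ satisfies
\begin{equation}\label{eq:ric}
\Pi=A\Pi A^\top+Q-A\Pi C^\top(C\Pi C^\top+V)^{-1}C\Pi A^\top.
\end{equation}
\end{assumption}

All matrices in~\eqref{eq:ric} are block diagonal, so it amounts to one Riccati equation for each side. In~\cite{pz}, $P_r$ and $P_g$ are the stabilizing solutions. Assumption~\ref{as:ss} includes that choice, and we never use stability.\footnote{The assumption is not vacuous. By completing the square, the right side of~\eqref{eq:ric} is the least value over $K$, in the semidefinite order, of $(A-KC)\Pi(A-KC)^\top+Q+KVK^\top$. It is therefore monotone in $\Pi$. It is also bounded, because $C$ is injective and we may take $KC=A$. Its iterates from $0$ thus increase to a block-diagonal solution. This remark is not used below.}

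\begin{lemma}[What the past leaves unknown]\label{lem:past}
Let Assumptions~\ref{as:lin}--\ref{as:ss} hold. Then $x_0=\hat x_0+\tilde x_0$, where $\hat x_0$ is a Borel function of $\Yp$ and $\tilde x_0\sim\N(0,\Pi)$ is independent of $\Yp$. Moreover, $\Pi\succ0$.
\end{lemma}

\begin{proof}
Let $K=A\Pi C^\top(C\Pi C^\top+V)^{-1}$ and $\bar A=A-KC$. The definition of $K$ gives the first identity below. Equation~\eqref{eq:ric} reads $\Pi=\bar A\Pi(\bar A+KC)^\top+Q$, which then gives the second:
\begin{equation}\label{eq:two}
\bar A\Pi C^\top=KV,\qquad \Pi=\bar A\Pi\bar A^\top+Q+KVK^\top.
\end{equation}
Set $\hat x_{-L}=\bar x$, $\hat x_{k+1}=\bar A\hat x_k+Bu_k+KY_k$ and $\tilde x_k=x_k-\hat x_k$. For $k<0$,
\[
\tilde x_{k+1}=\bar A\tilde x_k+\xi_k-K\varepsilon_k,\qquad Y_k-C\hat x_k=C\tilde x_k+\varepsilon_k.
\]
Suppose that $\tilde x_k\sim\N(0,\Pi)$ is independent of the readings before frame $k$, as holds for $k=-L$. The two displayed vectors are then jointly Gaussian and jointly independent of those readings. By~\eqref{eq:two}, they are uncorrelated, hence independent, and the first has covariance $\Pi$. The second, with the earlier readings, determines $Y_k$. So the supposition holds at $k+1$, and by induction at $0$.

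If $z^\top\Pi z=0$, then~\eqref{eq:two} gives $Qz=0$ and $K^\top z=0$, and shows that the form of $\Pi$ also vanishes at $\bar A^\top z=A^\top z$. Hence $QA^\top z=0$ as well, so each block $z_i$ is orthogonal to $b_i$ and $A_ib_i$. Since $\det(b_r,A_rb_r)=-2\pi T_s$ and $\det(b_g,A_gb_g)=-2\pi T_s(1-\rho)^2$ are nonzero, $z=0$.
\end{proof}

In particular, $\hat x_0$ is the conditional mean of $x_0$ given $\Yp$, which is the prediction used in~\cite{pz}.

\section{The Evidence Between Two Bounds}\label{sec:evidence}

\subsection{The theorem}

\emph{The window as one equation.} Define the \emph{nuisance}
\[
\eta=(\tilde x_0,\,w_0,\dots,w_{N-2},\,d_0,\dots,d_{N-2},\,\delta)\in\R^p,
\]
where $\delta$ holds the installed offsets, and let $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{N-1})$. By Lemma~\ref{lem:past} and Assumption~\ref{as:gauss}, the vectors $\Yp$, $\eta$ and $\varepsilon$ are independent, with $\eta\sim\N(0,P)$ and $\varepsilon\sim\N(0,R)$. The matrix $R\succ0$ is diagonal, and $P\succ0$ is diagonal apart from its blocks $P_r$ and $P_g$. None of the three vectors depends on $\tau$.

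Solving~\eqref{eq:plant} from $x_0=\hat x_0+\tilde x_0$ and inserting the result in~\eqref{eq:pmu}--\eqref{eq:mon} gives
\begin{equation}\label{eq:stack}
Y=\hat Y+Hu+W,\qquad W=F\eta+\varepsilon+G\tau,
\end{equation}
where $u=(u_0,\dots,u_{N-2})$, $\hat Y$ is a fixed linear function of $\hat x_0$, and $F,G,H$ are the constant coefficient matrices of $\eta,\tau,u$. Frame $k$ of $Hu$ contains only commands issued before frame $k$. Put
\[
\Psi=R+FPF^\top\succ0,\qquad M=G^\top\Psi^{-1}G.
\]

\emph{Explanations and parts.} An \emph{explanation} is a deterministic value $a\in\R^p$ of the nuisance. Its \emph{misfit} is $G\tau-Fa$, and
\[
\cost(a)=\tfrac12\|a\|^2_{P^{-1}}+\tfrac12\|G\tau-Fa\|^2_{R^{-1}}.
\]
The rows of $Z=Y-Hu$ fall into four \emph{parts}: the utility PMU with the reference ($y_r$), the island PMU ($y_g$), and the holdover checks ($o_r$ and $o_g$). For a part $s$, let $\Ev_s$ be the divergence of the attacked from the normal conditional law of $Z_s$ given $\Yp$, with $\Ev_s=0$ if the part is empty.

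\begin{theorem}[{Provan and Zhu~\cite[Thm.~1]{pz}}]\label{thm:evidence}
Under Assumptions~\ref{as:lin}--\ref{as:ss}, the following hold for all $L\ge0$ and $N\ge1$, all admissible controllers, all designs and all $\tau\in\R^{2N}$.
\begin{enumerate}
\item[(a)] \emph{Controller invariance.} $\Ev(\tau)=\frac12\tau^\top M\tau$ and $M\succ0$. Thus the evidence is finite, vanishes only at $\tau=0$, and is the same for all $L$ and all controllers.
\item[(b)] \emph{Explanation cost.} $\Ev(\tau)=\min_{a\in\R^p}\cost(a)$, and the only minimizer is
\[
\hat\eta=(P^{-1}+F^\top R^{-1}F)^{-1}F^\top R^{-1}G\tau.
\]
\item[(c)] \emph{Bounding duality.} For all $a\in\R^p$ and nonzero $c\in\R^m$,
\begin{equation}\label{eq:bounds}
\frac{(c^\top G\tau)^2}{2\,c^\top\Psi c}\ \le\ \Ev(\tau)\ \le\ \cost(a).
\end{equation}
\item[(d)] \emph{Additivity.} $\Ev(\tau)=\Ev_r(\tau_r)+\Ev_g(\tau_g)$, where $\Ev_i=\Ev_{y_i}+\Ev_{o_i}$. The formulas of (a) and (b) give each $\Ev_s$ when $F,G,P,R$ are restricted to the part $s$. Moreover, $M=\diag(M_r,M_g)$, where $M_i\succ0$ and $\Ev_i(\tau_i)=\frac12\tau_i^\top M_i\tau_i$.
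\end{enumerate}
\end{theorem}

We prove (c) first, then (a) and (b) together, and finally (d).

\subsection{Both bounds are data processing}

\begin{proof}[Proof of Theorem~\ref{thm:evidence}(c)]
Running~\eqref{eq:stack} and the controller forward in time computes the record from $\Yp$ and $W$, by a Borel rule that does not involve $\tau$. Let $f(\Yp,\eta,\varepsilon)$ be the output of this rule on the input $(\Yp,F\eta+\varepsilon)$. Adding $a$ to $\eta$ and $G\tau-Fa$ to $\varepsilon$ adds $G\tau$ to $F\eta+\varepsilon$, so
\begin{equation}\label{eq:couple}
\begin{aligned}
\Yr^0&=f(\Yp,\ \eta,\ \varepsilon),\\
\Yr^\tau&=f(\Yp,\ \eta+a,\ \varepsilon+G\tau-Fa).
\end{aligned}
\end{equation}
By (F2), the divergence of the shifted arguments from the unshifted ones is $\cost(a)$. The upper bound is now (F1).

The statistic $c^\top(Y-\hat Y-Hu)=c^\top W$ is a Borel function of the record that does not involve $\tau$. It has law $\N(0,c^\top\Psi c)$ in normal operation, and the attack adds $c^\top G\tau$ to it. By (F2), its divergence is the left side of~\eqref{eq:bounds}. The lower bound is again (F1).
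\end{proof}

\subsection{The bounds meet}

\begin{proof}[Proof of Theorem~\ref{thm:evidence}(a) and (b)]
Take
\begin{equation}\label{eq:pair}
c=\Psi^{-1}G\tau,\qquad a=PF^\top c.
\end{equation}
The misfit is $\Psi c-FPF^\top c=Rc$, so
\[
\cost(a)=\tfrac12c^\top(FPF^\top+R)c=\tfrac12c^\top\Psi c=\tfrac12\tau^\top M\tau.
\]
Since $G\tau=\Psi c$, the left side of~\eqref{eq:bounds} has the same value; if $c=0$, use $\Ev(\tau)\ge0$ instead. Thus $\Ev(\tau)=\cost(a)=\frac12\tau^\top M\tau$, and by~\eqref{eq:bounds} no explanation is cheaper than $a$.

The minimizer is unique because the cost is strictly convex, and $P^{-1}a=F^\top c=F^\top R^{-1}(G\tau-Fa)$ rearranges to $a=\hat\eta$. Finally, the frequency rows of $G\tau$ determine every increment $\tau_{i,k+1}-\tau_{i,k}$, $0\le k<N$, and $\tau_{i,0}=0$. Hence $G$ is injective and $M\succ0$.
\end{proof}

\inwords The controller appears only in the two arrows of the chain from noise to statistic. For the pair~\eqref{eq:pair}, the two ends have equal divergence, so neither arrow loses any. This is why the evidence equals a cost, and also why feedback cannot change it.

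\subsection{The parts add}

\begin{proof}[Proof of Theorem~\ref{thm:evidence}(d)]
The parts $y_r,y_g,o_r,o_g$ involve the disjoint, independent blocks $(\tilde x_{r,0},w)$, $(\tilde x_{g,0},d)$, $\delta_r$, $\delta_g$ of $\eta$. For a part $s$ on side $i$,
\[
Z_s=\hat Y_s+F_s\eta_s+\varepsilon_s+G_s\tau_i.
\]
Given $\Yp$, the term $\hat Y_s$ is constant and $(\eta_s,\varepsilon_s)$ keeps its law. This is~\eqref{eq:stack} with no past and no commands, so the preceding argument gives the formulas of (a) and (b) for $\Ev_s$. Since $\Psi$ is block diagonal over the parts, $\frac12\|G\tau\|^2_{\Psi^{-1}}$ is the sum of the $\Ev_s$. Each summand involves one clock, so $M=\diag(M_r,M_g)$ with $\Ev_i(\tau_i)=\frac12\tau_i^\top M_i\tau_i$. The blocks of $M\succ0$ are positive definite.
\end{proof}

\subsection{What the new order saves}

\begin{table}[t]
\caption{What each step of the two proofs relies on}\label{tab:compare}
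\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}L{1.3cm}L{4.1cm}L{2.85cm}@{}}
\toprule
Step & In~\cite{pz} & Here\\
\midrule
Law of $\tilde x_0$ & quoted filtering theorem for systems with feedback & induction on~\eqref{eq:two}\\
$\Pi\succ0$ & matrix square roots, Woodbury identity, invariant subspace, Popov--Belevitch--Hautus test & \eqref{eq:two} applied twice\\
(c) & parts (a) and (b), Cauchy--Schwarz inequality & (F1) and (F2), twice\\
(a) & chain rule, invariance under bijections, Gaussian divergence & substitution~\eqref{eq:pair}\\
(b) & normal equations, Woodbury identity & the same substitution\\
(d) & block structure, chain rule & block structure\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the proofs, including their supporting lemmas. In~\cite{pz}, each of (a), (b) and (c) has its own argument. Here only (c) needs a probabilistic argument, and the two formulas for the evidence are its equality case. The only Gaussian divergences evaluated are those of the noise and of one scalar.

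The innovations proof of~\cite{wskd} gives a recursive version of the quadratic form in (a). It quotes the whiteness and invertibility of the Kalman innovations and runs the filter through the attack. To reach Theorem~\ref{thm:evidence} from there, one must still identify that form with $G^\top\Psi^{-1}G$ and prove (b)--(d). The proof above runs no filter in the window.

\section{Conclusion}

We have proved all four parts of the evidence theorem of Provan and Zhu under its original hypotheses: a linear Gaussian model, a steady-state prior, an admissible controller and a preplanned attack. The coupling~\eqref{eq:couple} turns each explanation into an upper bound, each linear statistic gives a lower bound, and the pair~\eqref{eq:pair} closes the gap. The statement is unchanged, so this proof can replace the original wherever~\cite{pz} invokes the theorem.

\end{document}
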